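# Allocating foldable and standard containers is NP-hard on a single capacitated lane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myung and Moon showed that the multi-period planning of standard and foldable containers is a minimum cost flow problem when vessel capacity is ignored. This paper studies the smallest network on which capacity matters: two ports joined by a one-way lane whose capacity is the same in every period. We fix any folding ratio $N\ge2$. We also fix any linear, time-independent costs such that the storage costs satisfy a few strict inequalities and unfolding is sufficiently expensive at the destination.

For a horizon of $n_t$ periods, with quantities written in binary, we prove that it is NP-hard to find a plan within an additive error of $n_t^{1-\varepsilon}$, whereas an error of $O(n_t)$ is attainable. We also prove, with no complexity assumption, that a network whose integral optimal flows map affinely onto the optimal plans needs $2^{n_t^{1/3-o(1)}}$ arcs in the worst case.

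*Keywords:* Foldable container; Empty container repositioning; NP-hardness; Extension complexity

## 1. Introduction

We consider a shipping company that moves empty containers from one port to another. In each period, known numbers of standard and foldable containers become available at each port, and a known demand must be met with containers of either type. The company pays for purchasing, storing, shipping, folding and unfolding. On a vessel, $N$ folded containers take the space of one standard container.

Myung and Moon [12] proved that, without vessel capacities, this problem is a single commodity flow problem for any number of ports. They observed that the shared capacity constraint of Moon et al. [11] does not fit directly into their network, and they proposed to handle it by Lagrangian relaxation. This leaves open whether a different network could absorb the constraint, at least on a very simple route, and how accurate the Lagrangian bound is.

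Table 1 lists the closest studies. Capacitated models with foldable containers have been solved by heuristics [11] and by an exact method based on a revised network simplex algorithm [14]. To our knowledge, their complexity for a fixed number of ports has not been determined. Hardness on general networks is to be expected, because integer two commodity flow is NP-hard [4]. Bodlaender et al. [1] proved that it remains so at pathwidth 13, and Briański et al. [2] proved hardness for path-like integer programs with small coefficients. These reductions are free to design a network or a matrix. On a single lane with fixed costs, the matrix and the objective are determined by the length of the horizon, so the right-hand sides must carry the whole instance.

**Table 1.** Related results.

| Paper | Setting | Result |
|---|---|---|
| Myung and Moon [12] | Both container types, no capacities | Polynomial time |
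| Moon et al. [11] | Both types, shared capacities | Integer program and heuristics |
| Wang et al. [14] | Both types, choice of ship type | Exact solution method |
| Even et al. [4] | Two commodities, general network | NP-hard |
| Bodlaender et al. [1] | Two commodities, pathwidth 13 | NP-hard |
| Briański et al. [2] | Path-like matrix, entries bounded by 8 | NP-hard |
| This study | Both types, one lane, constant capacity, fixed costs satisfying (5)–(7) | NP-hard; no flow model of polynomial size |

We show that the flow approach already breaks down on one lane. Our lower bounds hold for every $N\ge 2$ and every fixed cost table satisfying conditions (5)–(7) below. It is NP-hard to decide whether the Lagrangian bound is attained, and NP-hard to approximate the optimum within an additive error of $n_t^{1-\varepsilon}$. The worst-case gap of the bound is $\Theta(n_t)$. Moreover, no linear program of polynomial size projects onto the convex hull of the optimal plans.

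The proof makes the inventories test congruences. Encoding a combinatorial problem by the Chinese remainder theorem goes back to Stockmeyer and Meyer [13], and building large coefficients by repeated multiplication is familiar from Itai [10]. Deppert et al. [3] showed that congruences with interval remainders are NP-hard in general, but polynomially solvable when the moduli divide one another. Since a vessel can only multiply by $N$, one might expect to be in the easy case. However, the destination stock adds up successive shipments. This produces the moduli $1+N+\dots+N^{k-1}$, many of which are coprime. The main difficulty is to make time-independent costs enforce the computation.

Section 2 formulates the problem. We construct the instances in Section 3 and derive the bounds in Section 4. Section 5 discusses the scope of the results.

## 2. Problem definition and model formulation

There are two ports and $n_t$ periods. A vessel sails from port 1 to port 2 in each of the first $n=n_t-\tau$ periods, where $\tau\geq0$ is the transit time. There is no return lane. We number the periods of port 1 from $1$ to $n+\tau$ and those of port 2 from $1-\tau$ to $n$, so that a shipment leaves and arrives in periods with the same number.

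We follow the notation of [12]. For port $i$, period $t$ and container type $\omega\in\{S,F\}$, the parameters are:

- $W^\omega_{it}$: supply of containers, where foldable ones are supplied unfolded;
- $D_{it}$: demand for empty containers;
- $K$: vessel capacity, in standard containers;
- $H_i^\omega$, $A_i^\omega$, $C^\omega$: unit costs of storage, purchasing and shipping;
- $L_i^F$, $L_i^U$: unit costs of folding and unfolding.

The decision variables are:

- $x^\omega_{it}$: containers used to meet demand;
- $y^\omega_{it}$: containers purchased;
- $I^\omega_{it}$: closing stock, with all initial stocks equal to zero;
- $f^\omega_t$: containers shipped, with $f^\omega_t=0$ unless $1\le t\le n$;
- $e_t$: unused vessel space, in folded containers.

We minimize

$$
\sum_{t,\omega}C^\omega f_t^\omega+\sum_{i,t,\omega}\big(H_i^\omega I_{it}^\omega+A_i^\omega y_{it}^\omega\big)+\sum_{i,t}\big(L_i^U[x_{it}^F-W_{it}^F]^++L_i^F[W_{it}^F-x_{it}^F]^+\big)
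$$

subject to

$$x^S_{it}+x^F_{it}=D_{it},\tag{1}$$

$$I^\omega_{1,t-1}+W^\omega_{1t}+y^\omega_{1t}=x^\omega_{1t}+f^\omega_t+I^\omega_{1t},\tag{2}$$

$$I^\omega_{2,t-1}+W^\omega_{2t}+y^\omega_{2t}+f^\omega_t=x^\omega_{2t}+I^\omega_{2t},\tag{3}$$

$$Nf^S_t+f^F_t+e_t=NK.\tag{4}$$

We call this the *single lane problem* (SLP). It is the model of [12] with the capacity constraint of [11], restricted to one lane. A *plan* is a nonnegative integer solution, and OPT is the minimum cost of a plan.

Let LP be the minimum cost of a nonnegative real solution. Dualizing (4) leaves the integral flow problem of [12]. By Geoffrion's theorem [6], the best Lagrangian bound therefore equals LP.

Throughout, the integers $N\ge2$ and $\tau$ and all unit costs are fixed, and hidden constants may depend on them. The costs are nonnegative integers, and the purchase prices are positive. The input consists of $K$ and the lists of supplies and demands, which are nonnegative integers written in binary. For the lower bounds we assume that

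$$0<H_2^F<H_1^F<H_1^S,\qquad H_2^F<H_2^S<H_1^S,\tag{5}$$

$$H_1^S-H_2^F<N\,(H_1^F-H_2^F),\tag{6}$$

$$C^F+L_2^U-C^S-L_1^U\ge\Gamma.\tag{7}$$

The constant $\Gamma$ is defined in Section 3 and depends only on $N$ and the four storage costs.

Condition (5) says that folded containers are cheaper to store and that port 2 has the cheaper yard. Condition (6) says that the difference between the yards is not too small. For example, $(H_1^S,H_1^F,H_2^S,H_2^F)=(N+3,4,N,1)$ satisfies both. Condition (7) says that unfolding at port 2 is expensive.

## 3. Congruence model

Let $R_k=1+N+\dots+N^{k-1}$. A *test* is a triple of integers $(k,l,u)$ with $k\geq1$ and $0\le l\le u$. An integer $v$ *passes* the test if $l\le v-R_kj\le u$ for some integer $j$.

From a list of tests we construct an SLP instance in which a plan can attain LP only by choosing an integer that passes every test. We first design the dual prices, and then choose supplies and demands to fit them.

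We track the stocks $I_1^S$, $I_1^F$ and $I_2^S$. Let $a$, $b$ and $c$ be their deviations from reference levels specified later. We attach prices $X$, $Y$ and $Z$ to these stocks, and write

$$\delta=X-Y,\qquad \gamma=Z-X,\qquad m=\gamma+NY.$$

Shipping a standard container will gain $\gamma$, and shipping a foldable one will gain $-Y$. Prices are of *type S* if $m>0$ and $\gamma>0$, and of *type F* if $m<0$ and $Y<0$. In these cases the best load is a full vessel of the corresponding type. At certain other prices, a decision is free. Table 2 lists these decisions, which we call *moves*. The size of a move may have either sign. Note that the prices at an $\alpha$ move are of type S or F.

**Table 2.** The four moves.

| Move | One unit of the move | Change in $(a,b,c)$ | Price condition |
|---|---|---|---|
| $\alpha$ | A foldable container replaces a standard one in meeting demand at port 1 | $(1,-1,0)$ | $\delta=0,\ Y<0,\ m\ne0$ |
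| $\beta$ | A standard container replaces $N$ folded ones on a full vessel | $(-1,N,1)$ | $m=0,\ Y<0$ |
| $\sigma$ | One more standard container is shipped | $(-1,0,1)$ | $\gamma=0,\ Y>0$ |
| $\varphi$ | One more folded container is shipped | $(0,-1,0)$ | $Y=0,\ \gamma<0$ |

Define

$$p=H_1^S-H_2^F,\qquad q=H_1^F-H_2^F,\qquad r=H_2^S-H_2^F,$$

$$d=p-q,\qquad g=p-r,\qquad \rho=Nq-g.$$

By (5) and (6), these six numbers and $\rho-r=Nq-p$ are positive.

We divide time into *steps*, whose lengths may for now be rational. A step begins with a move. Immediately afterwards, the prices of some stocks drop by positive amounts. We call these stocks *marked*; they will be forced to be empty. For the rest of the step, $(X,Y,Z)$ rises at the rates $(p,q,r)$.

Thus $(\delta,m,Y)$ rises at the rates $(d,\rho,q)$, and $\gamma$ falls at the rate $g$. A unit drop on $a$, $b$ or $c$ changes $(\delta,m,Y)$ by

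$$(-1,1,0),\qquad(1,-N,-1),\qquad(0,-1,0),$$

respectively.

The step lengths come from positive solutions $(s,h)$ of

$$Nd(2s+h)+(N+1)\rho s=N-1.\tag{8}$$

For such a solution, put

$$\Delta_a=1-\rho s,\qquad \Delta_b=\frac{1+\rho s}{N},\qquad \eta=q(2s+h)-\Delta_b.$$

Eq. (8), together with $N\Delta_b-\Delta_a=2\rho s$ and $(N-1)q-d=\rho-r$, gives

$$\Delta_a=\Delta_b+d(2s+h)>0,\qquad (N-1)\eta=(\rho-r)h-2rs.\tag{9}$$

We use two solutions. The solution $(s_0,h_0)$ satisfies $(\rho-r)h=2rs$ and has $\eta=0$. The solution $(s_1,h_1)$ satisfies $(\rho-r)h=rs$ and has $\eta=\eta_1<0$. By (8), $s_1>s_0$. With $\Delta_a$ evaluated at $s_0$, let

$$h_2=\frac{2\Delta_a}{d}-2s_0>0,\qquad Y^-=\frac{gs_0/2-1}{N},\qquad Y^+=Y^-+k_0\eta_1+\frac{2q\Delta_a}{d},$$

where $k_0$ is the least positive integer that makes $Y^+$ negative.

Table 3 groups the steps into routines. The length $h_3$ and the unspecified drops of RESET are chosen in the proof of Lemma 1. The last column is justified in Lemma 3.

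**Table 3.** The routines.

| Routine | Step | Move | Drops | Length | $(a,b,c)$ after the move |
|---|---|---|---|---|---|
| START | 1 | $\beta$ | none | $1/\rho$ | $(-v/N,\ v,\ v/N)$ |
| RESET, entered with $a+b+c=v$ | 1 | $\alpha$ | $b$: $1/N$ | $(1-NY^+)/g$ | $(w,\ 0,\ v-w)$ |
| | 2 | $\sigma$ | $a$ and $b$ | $1$ | $(0,\ 0,\ v)$ |
| | 3 | $\beta$ | $c$: $\rho h_3$ | $h_3$ | $(v,\ -Nv,\ 0)$ |
| | 4 | $\beta$ | $a$: $1$ | $(N+1)/g$ | $(0,\ 0,\ v)$ |
| | 5 | $\sigma$ | $b$ | $s_0/2$ | $(w',\ 0,\ v-w')$ |
| DOWN, entered with $(w,0,z)$ | 1 | $\alpha$ | $a$: $\Delta_a$ | $s$ | $(0,\ w,\ z)$ |
| | 2 | $\beta$ | $c$: $\rho h$ | $h$ | $(z,\ w-Nz,\ 0)$ |
| | 3 | $\beta$ | $b$: $\Delta_b$ | $s$ | $(w/N,\ 0,\ z-w/N)$ |
| CHECK, entered with $(w,0,z)$ | 1 | $\alpha$ | $a$: $\Delta_a$ | $s$ | $(0,\ w,\ z)$ |
| | 2 | $\beta$ | $c$: $\rho h_2$ | $h_2$ | $(z,\ w-Nz,\ 0)$ |
| | 3 | $\beta$ | $a$: $\Delta_a$ | $s$ | $(0,\ w,\ z)$ |
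| UP, entered with $(0,w,z)$ | 1 | $\alpha$ | $b$: $\Delta_b$ | $s$ | $(w,\ 0,\ z)$ |
| | 2 | $\beta$ | $c$: $\rho h$ | $h$ | $(w+z,\ -Nz,\ 0)$ |
| | 3 | $\beta$ | $a$: $\Delta_a$ | $s$ | $(0,\ Nw,\ w+z)$ |
| END | 1 | $\alpha$ | none | $-Y^-/q$ | $(0,\ v,\ 0)$ |
| | 2 | $\varphi$ | $a$, $b$ and $c$ | see below | $(0,\ 0,\ 0)$ |

We only use tests with $k>k_0$. The *block* of a test $(k,l,u)$ is the sequence

$$\text{RESET},\quad \text{DOWN}\ (k-1\text{ times}),\quad \text{CHECK},\quad \text{UP}\ (k-1\text{ times}).$$

Its first $k_0$ copies of DOWN use $(s_1,h_1)$, and all other routines use $(s_0,h_0)$. The *schedule* consists of START, the blocks of all tests in order, one more RESET, and END. It begins at $(\delta,m,Y)=(-d/\rho,\,0,\,Y^+-q/\rho)$.

The first lemma shows that the prices can follow this schedule.

**Lemma 1.** *The remaining parameters of RESET can be fixed at positive rational values so that, in every schedule, each move meets its price condition and the prices between consecutive moves are of type S or F. The prices at the moves belong to a finite set that depends only on $N$ and the storage costs.*

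**Proof.** We write states as $(\delta,m,Y)$. By monotonicity, the interior of a step is of type F if $m\le0$ and $Y\le0$ at its end. It is of type S if $m\ge0$ just after the drops and $\gamma\ge0$ at its end.

*START* leads to $(0,1,Y^+)$, where $\gamma=1-NY^+>0$. Its interior is of type S.

*DOWN* leads from $(0,-1,Y)$ to $(0,-1,Y+\eta)$ by (9), with $m=0$ at both $\beta$ moves. Since $\eta\le0$, we have $Nq(2s+h)\le1+\rho s$, that is, $Nq(s+h)\le1-gs$. Hence

$$Y^-+q(s+h)\le g(s_0/2-s)/N<0.$$

The largest value of $Y$ in DOWN occurs at the end of step 2. If the routine is entered with $Y\le Y^-$, then $Y$ stays negative and all three steps are of type F. The copies of DOWN in a block therefore lead from $(0,-1,Y^-)$ to $(0,-1,Y^-+k_0\eta_1)$.

*CHECK* has $m=0$ at both $\beta$ moves and $m=1$ at its end. It changes $\delta$ by $-2\Delta_a+d(2s_0+h_2)=0$, and it raises $Y$ monotonically to $Y^+<0$.

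*UP* leads from $(0,1,Y^+)$ back to the same state by (9). It has $m=0$ at both $\beta$ moves and $Y\le Y^+$ throughout. In both CHECK and UP, steps 1 and 2 are of type F and step 3 is of type S.

*RESET* must lead from $(0,1,Y^+)$ to $(0,-1,Y^-)$. The drop in step 1 makes $m=0$ and leaves $\gamma=1-NY^+$. This step is therefore of type S, and it ends with $\gamma=0$, $Y=m/N>0$ and $\delta>0$. At that point $X$ and $Z$ have a common value $Z'>0$. Put

$$Z''=Y^--\frac{ps_0}{2}<0,\qquad h_3=\frac{Z'-Z''+r+r(N+1)/g}{\rho-r}>0.$$

In step 2, let the drop on $a$ be $g+N(1+qh_3)$, and choose the drop on $b$ so that the step ends with $Y=-1-qh_3$. The latter drop is positive because $Y$ was positive. Step 2 then ends with $m=0$, and step 3 ends with $m=0$, $Y=-1$ and $\gamma=N$. Both steps are of type F.

The drop in step 4 gives $m=1$ and $\gamma=N+1$. So this step is of type S and ends with $\gamma=0$ and $Y=m/N>0$. At its end,

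$$X=Z=Z'+r-(\rho-r)h_3+r(N+1)/g=Z''.$$

In step 5, drop $Y$ to $Y^--qs_0/2<0$. The step ends with $X=Y=Y^-$ and $\gamma=-gs_0/2$. Hence $m=-1$ at its end, and the step is of type F.

*END* starts at $(0,-1,Y^-)$, where $\gamma<0$. Its first step is of type F and ends with $Y=0$ and $\gamma<0$, as the move $\varphi$ requires.

Only the first $k_0$ copies of DOWN in a block shift the state when repeated, and they shift it in the same way in every block. This proves the last claim. □

Multiplying all lengths, drops and prices by the same positive number preserves Lemma 1. We choose an integer multiplier, depending only on $N$ and the storage costs, that makes all of them integers and makes every length at least 2. After scaling, we give the final step of END length 1 and drops $(p,q,r)$.

The schedule now occupies periods $1,\dots,n_0$. The move and the drops of a step belong to its first period, and

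$$(X,Y,Z)_{t+1}=(X,Y,Z)_t+(p,q,r)-(\text{drops in period }t).\tag{10}$$

By Lemma 1, these prices are bounded independently of the list of tests. We define $\Gamma$ as one plus the largest value of $Z_t$, $1\le t\le n_0$, over all schedules.

Extend (10) to all other periods, without drops. With $\theta_t=-H_2^F(n+1-t)$, define

$$
\begin{aligned}
\pi^F_{2t}&=\theta_t, &\pi^S_{2t}&=\min\{0,\ \theta_t-C^F+L_1^U+C^S+Z_t\},\\
\pi^F_{1t}&=\min\{0,\ \theta_t-C^F+Y_t\},\qquad &\pi^S_{1t}&=\min\{0,\ \theta_t-C^F+L_1^U+X_t\}.
\end{aligned}
$$

We take $n-n_0$ to be a sufficiently large constant. Since $H_2^F,p,q,r>0$, the second argument of each minimum is then negative for $t\le n_0+1$ and positive for $t\ge n+1$. In particular, each $\pi$ vanishes in the period following the last period of its port. The horizon is $n_t=\Theta(\sum k)$, where the sum runs over the list of tests.

We now choose the quantities. Let $V$ be a positive integer that is at least every $u$ in the list, and put $M=(N+1)V$ and $K=2M$. For $1\le t\le n_0$, define the following *reference values*.

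- **Loads.** The pair $(f^S_t,f^F_t)$ is $(K,0)$ at prices of type S and $(0,NK)$ at prices of type F. It is $(M,NM)$ at a $\beta$ move, $(M,0)$ at a $\sigma$ move, and $(0,M)$ at the $\varphi$ move. As an exception, it is $(u,N(K-u))$ at the second move of CHECK.
- **Usage at port 1.** At an $\alpha$ move, $D_{1t}=2M$ and $x^S_{1t}=x^F_{1t}=M$. In all other periods, these three numbers are zero.
- **Stocks.** During a step, a tracked stock has reference level $0$ if its entry in the last column of Table 3 is the symbol $0$, and level $M$ otherwise. There are two exceptions. In the first period of CHECK, the level of $I_2^S$ is $-l$. If period $t$ has an $\alpha$ move, the level of $I^F_{1,t-1}$ is the reference value of $I^F_{1t}+x^F_{1t}+f^F_t$.

Define $W^S_{1t}$ and $W^F_{1t}$ so that the reference values satisfy (2) with no purchases. At port 2, put $W^F_{2t}=0$. Let $W^S_{2t}$ and $D_{2t}$ be the positive and negative parts of the reference value of $I^S_{2t}-I^S_{2,t-1}-f^S_t$. Outside periods $1,\dots,n_0$, all supplies and demands are zero.

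We must check that the supplies at port 1 are nonnegative. By Table 3, the reference level of $I_1^S$ falls only at $\alpha$ moves, $\sigma$ moves and non-exceptional $\beta$ moves. It falls by $M$, and the reference outflow of standard containers is then at least $M$.

At an $\alpha$ move, the second stock exception gives $W^F_{1t}=0$. In other periods, the level of $I_1^F$ falls only at non-exceptional $\beta$ moves and at the $\varphi$ move. Again it falls by $M$, and the outflow is at least $M$. Thus the instance is well defined. Since every step but the last has length at least 2, each marked stock has reference level zero in the period in which it is marked.

The next lemma expresses the cost as a constant plus nonnegative penalties.

**Lemma 2.** *There is a number $B$, computable in polynomial time, such that the cost of every nonnegative real solution is $B$ plus a linear form with nonnegative coefficients. For $1\le t\le n_0$, let $\lambda_t=\max\{0,-Y_t,\gamma_t/N\}$. The part of the form belonging to period $t$ is*

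$$
\begin{aligned}
&\sum_{i,\omega}(A_i^\omega-\pi^\omega_{it})\,y^\omega_{it}+\sum_{\text{stocks marked in }t}(\text{drop})\cdot(\text{stock})\\
&\quad+(N\lambda_t-\gamma_t)f^S_t+(\lambda_t+Y_t)f_t^F+\lambda_te_t\\
&\quad+(C^F+L_2^U-C^S-L_1^U-Z_t)\,x^F_{2t}.
\end{aligned}\tag{11}
$$

*In all other periods, $I^F_{2t}$ and $e_t$ have coefficient zero.*

**Proof.** In our instance, $D_{it}>0$ implies $W^F_{it}=0$. The folding and unfolding cost is therefore $L_i^Ux^F_{it}+L_i^FW^F_{it}$, which is linear. Put $\lambda_t=0$ outside periods $1,\dots,n_0$, and add the following zero expressions to the cost:

- $\pi^\omega_{it}$ times the right side minus the left side of the corresponding equation (2) or (3);
- $\pi^S_{it}(D_{it}-x^S_{it}-x^F_{it})$;
- $\lambda_t(Nf^S_t+f^F_t+e_t-NK)$.

Let $B$ be the resulting constant term. We examine the coefficients.

A purchase has coefficient $A_i^\omega-\pi^\omega_{it}>0$.

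A stock has coefficient $H_i^\omega+\pi^\omega_{it}-\pi^\omega_{i,t+1}$, also in the last period. This is always zero for $I_2^F$. For a tracked stock, it equals the drop when $t\le n_0$, by (10). It is nonnegative afterwards, since truncation at zero cannot enlarge an increment.

The variable $x^S_{it}$ has coefficient zero, and $x^F_{it}$ has coefficient $L_i^U+\pi^F_{it}-\pi^S_{it}$. The latter term can be omitted whenever $D_{it}=0$. At port 1 the demand is positive only at $\alpha$ moves, where the coefficient is $-\delta_t=0$. At port 2, for $1\le t\le n_0$, the coefficient is as in (11), and it is positive by (7).

The coefficients of $f^S_t$ and $f_t^F$ are $C^S+\pi^S_{1t}-\pi^S_{2t}+N\lambda_t$ and $C^F+\pi^F_{1t}-\pi^F_{2t}+\lambda_t$. For $t\le n_0$ they are as in (11), and they are nonnegative by the choice of $\lambda_t$. For $t>n_0$ we have $Y_t\ge0$ and $\gamma_t<0$. Hence $\pi^\omega_{2t}\le\pi^\omega_{1t}+C^\omega$ holds before truncation, and it survives truncation because $C^\omega\ge0$. □

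We call (11) the *penalty* of period $t$. Its coefficients are multiples of $1/N$, so a positive penalty of a plan is at least $1/N$. We can now relate plans to tests.

**Lemma 3.** *The instance has the following properties.*

(i) *Suppose that a plan has zero penalty throughout the block of a test $(k,l,u)$. Then $a+b+c$ has the same value $v$ before and after the block, and $v$ passes the test. In the first period of CHECK, the stock $I_2^S$ lies in $[0,u-l]$ and is congruent to $v-l$ modulo $R_k$.*

(ii) *If a multiple $v$ of $N$ with $0\le v\le V$ passes every test, then some plan of cost $B$ has this value of $v$ in every block.*

(iii) $\mathrm{LP}=B$.

**Proof.** Consider a period with zero penalty. Nothing is purchased, port 2 meets its demand with standard containers, and every marked stock is empty. At prices of type S or F, the load equals its reference value. At a $\beta$ move the vessel is full, at a $\sigma$ move $f^F_t=0$, and at the $\varphi$ move $f_t^S=0$. Conversely, these properties imply zero penalty.

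Subtracting the reference balance equations from (2) and (3), we see that $(a,b,c)$ changes only at moves, and then by a multiple of the vector in Table 2. After a move, every marked coordinate is zero.

(i) These rules determine the last column of Table 3 within a block. From any initial vector with sum $v$, the first four moves of RESET lead to $(0,0,v)$. The size of the fifth move is free, so RESET ends at $(w,0,v-w)$ for some integer $w$.

Each DOWN divides the first coordinate by $N$ and subtracts the quotient from the third. After $k-1$ copies, the first coordinate is an integer $j$ with $w=N^{k-1}j$. The third coordinate is

$$z=v-(N^{k-1}+\dots+N+1)j=v-R_kj.$$

In the first period of CHECK, the actual stock $I_2^S$ is $z-l$. The second move of CHECK has size $-z$, so the actual standard load is $u-z$. Both numbers are nonnegative, which gives $l\le z\le u$. Finally, the $k-1$ copies of UP lead from $(0,j,z)$ to $(0,w,v-w)$, whose sum is $v$.

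(ii) Give the move of START the size $v/N$. For each test, choose an integer $j$ with $l\le v-R_kj\le u$, and take $w'=N^{k-1}j$ in the RESET of its block. In the last RESET, take $w'=v$. Follow Table 3 at all other moves, and ship nothing after period $n_0$.

In DOWN, CHECK and UP we have $|w|\le R_k|j|\le V$. The value $z$ lies between $v$ and $v-R_kj$, so $0\le z\le V$. In RESET, $|w|$ and $|w'|$ are also at most $V$. Every deviation and every move size is thus at most $M$ in absolute value.

It follows that all variables are nonnegative and that (4) holds. At the two exceptional places in CHECK, this follows instead from $0\le l\le z\le u\le M$. All penalties vanish. Outside periods $1,\dots,n_0$, only $I_2^F$ and $e$ can be positive. The cost is therefore $B$.

(iii) Lemma 2 gives $\mathrm{LP}\ge B$. The construction in (ii), with $v=0$ and the real values $j=-l/R_k$, gives a real solution of cost $B$. □

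## 4. Lower bounds

It remains to express graph problems by tests. Let $G$ be a graph with vertices $1,\dots,\nu$ and edge set $E$. Let $\kappa\in\{1,2\}$, and let $\mathcal A$ be a nonempty symmetric set of pairs from $\{0,\dots,\kappa\}$. A labeling of the vertices by $0,\dots,\kappa$ is *admissible* if the labels on every edge form a pair in $\mathcal A$. The following lemma adapts the Chinese remainder encoding of [13] to the moduli $R_k$.

**Lemma 4.** *In polynomial time one can compute primes $k_1,\dots,k_\nu$, a list of $O(\nu+|E|)$ tests with $k_0<k=O(\nu^2\log^2\nu)$, and an upper bound $V$ on all $u$ having $O(\sum k)$ bits, with the following properties. The list contains the tests $(k_i,0,\kappa)$. If $v$ passes every test, then $(v\bmod R_{k_i})_{i}$ is an admissible labeling. Every admissible labeling arises in this way from a multiple of $N$ in $[0,V]$.*

**Proof.** Let $k_1,\dots,k_\nu$ be the first $\nu$ primes greater than $k_0$. Then $k_i=O(\nu\log\nu)$ and $R_{k_i}\ge3>\kappa$. Assign the modulus $R_{k_i}$ to vertex $i$ and the modulus $R_{k_ik_j}$ to edge $ij$. Let $V$ be $2\nu N$ times the product of all these moduli.

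Recall that $\gcd(R_k,R_{k'})=R_{\gcd(k,k')}$ and $\gcd(N,R_k)=1$. By the Chinese remainder theorem, we can compute integers $0\le U_i<V/(2\nu)$ such that $U_i\equiv1\pmod{R_{k_i}}$ and $U_i$ is divisible by $N$, by the moduli of the other vertices, and by the moduli of the edges not containing $i$.

For each vertex $i$, include the test $(k_i,0,\kappa)$. For each edge $ij$, put $k=k_ik_j$. Let $t_1<\dots<t_\mu$ be the distinct residues modulo $R_k$ of the numbers $\chi U_i+\chi'U_j$ with $(\chi,\chi')\in\mathcal A$. Include the tests

$$(k,\,t_1,\,t_\mu)\qquad\text{and}\qquad(k,\ t_{\ell+1},\ t_\ell+R_k),\quad 1\le\ell<\mu.$$

The first test excludes the residues outside $[t_1,t_\mu]$. Each of the others excludes exactly the residues strictly between $t_\ell$ and $t_{\ell+1}$. Together, these at most nine tests say that $v\bmod R_k\in\{t_1,\dots,t_\mu\}$.

Suppose that $v$ passes all tests. For each edge $ij$, we have $v\equiv\chi U_i+\chi'U_j\pmod{R_{k_ik_j}}$ for some $(\chi,\chi')\in\mathcal A$. Reducing modulo the divisors $R_{k_i}$ and $R_{k_j}$ shows that the labels of $i$ and $j$ are $\chi$ and $\chi'$. Conversely, if $(\chi_i)$ is admissible, then $v=\sum_i\chi_iU_i$ is a multiple of $N$ in $[0,V]$ that passes every test and gives this labeling. □

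Our first theorem concerns algorithms and the Lagrangian bound.

**Theorem 1.** *Fix $N\ge2$, $\tau\ge0$ and costs satisfying (5)–(7). Then the following statements hold for the SLP.*

(a) *It is NP-hard to decide whether $\mathrm{OPT}=\mathrm{LP}$.*

(b) *For any fixed $0<\varepsilon<1$, no polynomial time algorithm always finds a plan of cost at most $\mathrm{OPT}+n_t^{1-\varepsilon}$, unless $\mathrm P=\mathrm{NP}$.*

(c) *There are instances with arbitrarily long horizons for which $\mathrm{OPT}-\mathrm{LP}=\Omega(n_t)$.*

**Proof.** We reduce from graph 3-colorability, which is NP-complete [5]. Apply Lemma 4 with $\kappa=2$, letting $\mathcal A$ consist of the pairs of distinct labels. Repeat the resulting list of tests $J$ times, and construct the instance of Section 3. Its horizon is at most $JP$, where the integer $P$ is polynomial in the size of $G$. The construction takes time polynomial in $J$ and the size of $G$.

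If $G$ is 3-colorable, then Lemmas 3 and 4 give $\mathrm{OPT}=\mathrm{LP}=B$.

Suppose that $G$ is not 3-colorable. If a plan had zero penalty throughout one copy of the list, Lemma 3(i) would give a single integer passing all its tests, contrary to Lemma 4. Every copy therefore contains a period with penalty at least $1/N$, and

$$\mathrm{OPT}\ge B+J/N.$$

Taking $J=1$ proves (a). For (b), take $J=(NP)^{\lceil1/\varepsilon\rceil}+1$. Then $J/N>(JP)^{1-\varepsilon}\ge n_t^{1-\varepsilon}$, so the algorithm would return a cost below $B+J/N$ exactly when $G$ is 3-colorable. For (c), let $G$ be the complete graph on four vertices and let $J$ grow. □

Theorem 1 does not exclude a small network that is merely hard to construct. To exclude it, we use the *extension complexity* of a polytope, which is the least number of inequalities describing a polyhedron that maps affinely onto it. Göös, Jain and Watson [7] proved that there is an infinite family of bounded degree graphs on $\nu$ vertices whose independent set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$.

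**Theorem 2.** *Fix $N\ge2$, $\tau\ge0$ and costs satisfying (5)–(7). There are SLP instances with arbitrarily long horizons, and with numbers of $O(n_t)$ bits, for which the convex hull of the optimal plans has extension complexity*

$$2^{\Omega\left(n_t^{1/3}/\log^{5/3}n_t\right)}.$$

*The same lower bound holds for the number of arcs of any single commodity network with integer data whose integral minimum cost flows are mapped onto the optimal plans by an affine map.*

**Proof.** Take a graph $G$ from [7], and apply Lemma 4 with $\kappa=1$ and $\mathcal A=\{(0,0),(0,1),(1,0)\}$. The admissible labelings are the incidence vectors of the independent sets. Since the empty set is independent, the optimal plans are exactly the plans of cost $B$. They make no purchases, so there are finitely many of them.

For each vertex $i$, consider the stock $I_2^S$ in the first period of CHECK in the block of $(k_i,0,1)$. By Lemma 3(i), it equals $v\bmod R_{k_i}$ in every optimal plan. By Lemmas 3 and 4, the projection onto these $\nu$ coordinates maps the optimal plans onto the incidence vectors of the independent sets. Their convex hull therefore has extension complexity $2^{\Omega(\nu/\log\nu)}$. Since $G$ has $O(\nu)$ edges, we have $\nu\le n_t=O(\nu^3\log^2\nu)$, which gives the stated bound.

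The minimum cost flows of a network with integer data form an integral polyhedron [8], described by equations and at most two inequalities per arc. An affine map as in the statement sends this polyhedron onto the convex hull of the optimal plans. The second claim follows. □

The last theorem shows that the order of the gap in Theorem 1(c) and the exponent in Theorem 1(b) are best possible. It uses the standard device of rounding partial sums (see, e.g., [9]).

**Theorem 3.** *For any fixed $N$, $\tau$ and nonnegative costs, a plan for the SLP of cost at most $\mathrm{LP}+O(n_t)$ can be found in polynomial time.*

**Proof.** Compute an optimal real solution by linear programming. To round a sequence, replace its partial sums by their floors. Each term then goes to its floor or ceiling, and the sum over any interval changes by less than 1. Round the sequences $x_i^F$, $y_i^\omega$, $f^S$ and $f^F$ in this way, and put $x^S_{it}=D_{it}-x^F_{it}$. We have $f^S_t\le K$, but the rounded foldable loads $\tilde f^F_t$ may not fit.

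Let these containers wait in a queue, and ship as many as fit in each period. The queue length satisfies

$$Q_t=\max\{0,\ Q_{t-1}+\tilde f_t^F+Nf_t^S-NK\}.$$

Thus $Q_t$ is the sum of $\tilde f^F+Nf^S-NK$ over a possibly empty interval. The corresponding sum for the real solution is nonpositive, so $Q_t<N+1$.

Each stock computed from (2) and (3) now differs from its value in the real solution by less than $N+4$. Purchasing $N+4$ extra containers of each type at each port in its first period makes all stocks nonnegative. Every variable has changed by $O(N)$, so the cost has increased by $O(n_t)$. □

## 5. Conclusions

We have shown that the network flow model of Myung and Moon has no polynomial size extension to shared vessel capacity, even for one lane of constant capacity and fixed costs satisfying (5)–(7). For these costs the problem is NP-hard, and the worst-case error of the Lagrangian bound is linear in the horizon. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm improves on the additive guarantee of simple rounding by a factor of $n_t^\varepsilon$.

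The results have two limitations. First, the hard instances use exponentially large quantities, and the approximation bound concerns additive error. Large quantities are unavoidable for NP-hardness unless $\mathrm P=\mathrm{NP}$, since dynamic programming over the four stock levels solves the SLP in pseudo-polynomial time. Second, we have made no attempt to keep $\Gamma$ small, and the lower bounds say nothing about costs that violate (5)–(7). In particular, we leave open the complexity of a single lane between two ports with identical costs.
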